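# A cube-root limit for semidefinite programming based copositivity tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Copositivity tests give lower bounds for the minimum of a positive semidefinite quadratic form over the unit vectors of a cone defined by $m$ linear inequalities. We determine how much Parrilo's sum of squares hierarchy can improve on the standard "positive semidefinite plus nonnegative" bound for this problem. Level $r\ge1$ gains a factor of at most $O(r^3m^{1/3})$, and on an explicit family the first level already gains a factor of order $m^{1/3}$. The true minimum can exceed the standard bound by a factor of order $m^{1/2}$, and by no more. We also construct instances on which level $r$ misses the minimum by a factor $\Omega(m^{1/4}/r^3)$. For forms with nonnegative coefficients on the simplex, the largest gain of the first level is again of order $m^{1/3}$.

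## 1 Introduction

A symmetric matrix is *copositive* when its quadratic form is nonnegative on the nonnegative orthant. Since this property is hard to decide, applications usually replace it by a decomposition $M=P+N$ into a positive semidefinite and an entrywise nonnegative matrix. Parrilo [12] embedded this condition as level zero of a hierarchy of semidefinite tests. He showed that level one accepts a family of extreme copositive matrices which level zero rejects. He proposed the hierarchy as a way to sharpen the bounds of [13] for quadratic minimization over a polyhedral cone, and asked how conservative it is.

Much is now known about exactness. No fixed level accepts all copositive matrices of order five or more [7]. The union of the levels is exact in order five [14], but not in order six or more [9]. Explicit separations between consecutive levels are studied in [15]. These results do not say by what factor a higher level can improve a bound.

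Approximation ratios are known in related settings. For centrally symmetric constraints, the basic semidefinite relaxation is within a factor $O(\log m)$ of the optimum [11]. Large gaps for sum of squares hierarchies are known on special combinatorial instances [16]. The closest results in method are [10, 8], which extend degree-two solutions on the hypercube to higher degree, with guarantees depending on incoherence properties of the solution. We are not aware of an earlier sharp bound on the gain of Parrilo's tests for polyhedral cones.

In this paper we obtain such a bound, for positive semidefinite objectives. Over all instances with at most $m$ inequalities, in any dimension, the largest ratios are as follows.

| Ratio | Largest value |
|---|---|
| level $r$ bound / level zero bound, for each fixed $r\ge1$ | $\Theta(m^{1/3})$ |
| true minimum / level zero bound | $\Theta(m^{1/2})$ |

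Thus no fixed level improves the exponent reached by the first one. The main step converts *every* level zero dual solution into a level $r$ dual solution. We add rare Poisson jumps to a Gaussian vector, in such a way that polynomials of low degree cannot detect its negative coordinates.

Section 2 fixes the notation, and Section 3 contains two analytic tools. The upper bounds are proved in Section 4, and the matching examples are given in Section 5.

## 2 Background

We write $\succeq$ for the semidefinite order, $\ge$ for the entrywise order, and $|\cdot|$ for the Euclidean norm. For $U\subseteq\{1,\dots,m\}$ let $z_U=\prod_{i\in U}z_i$. A symmetric $m\times m$ matrix $C$ passes the test of level $r$, written $C\in\mathcal K_r$, if
$$\Big(\sum_i z_i\Big)^r z^TCz=\sum_{|U|\le r+2} z_U\,\sigma_U(z),\tag{1}$$
where each $\sigma_U$ is a sum of squares of degree at most $r+2-|U|$. This is equivalent to the definition in [12], by [17, Proposition 9]. The cone $\mathcal K_0$ consists of the matrices $P+N$. It is closed, and its dual is $\{X:X\succeq0,\ X\ge0\}$.

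Let $A\in\mathbb R^{m\times n}$, and assume that $Ax\ge0$ has a nonzero solution. The problem and the bounds considered in [12] are
$$f^*=\min_{Ax\ge0,\ |x|=1}x^TQx,\qquad \gamma_r=\sup\{\gamma:\ Q-A^TCA\succeq\gamma I,\ C\in\mathcal K_r\}.\tag{2}$$
**We assume throughout that $Q\succeq0$**, so that $0\le\gamma_0\le\gamma_1\le\dots\le f^*$. For a general symmetric $Q$, the results apply after subtracting $\lambda_{\min}(Q)$ from all these quantities.

By the minimax theorem,
$$\gamma_0=\min\{\langle Q,Z\rangle:\ Z\succeq0,\ \operatorname{tr}Z=1,\ AZA^T\ge0\}.\tag{3}$$

**Lemma 1** *Let $R\ne0$ be a matrix with $n$ rows, let $V=AR$, and let $t^{-1}I\preceq Y\preceq I$. Put $\mu=\operatorname{tr}(R^TQR)/\operatorname{tr}(R^TR)$.*

*(a) If $\langle C,VYV^T\rangle\ge0$ for all $C\in\mathcal K_r$, then $\gamma_r\le t\mu$.*

*(b) If $Y$ is in the closed convex cone generated by $\{\xi\xi^T:V\xi\ge0\}$, then $f^*\le t\mu$.*

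**Proof:** Let $Z'=RYR^T$. The hypothesis gives $\gamma_r\operatorname{tr}Z'\le\langle Q,Z'\rangle$ in case (a), and $f^*\operatorname{tr}Z'\le\langle Q,Z'\rangle$ in case (b). Now use $t^{-1}RR^T\preceq Z'\preceq RR^T$. $\square$

If $RR^T$ is optimal in (3), then $\mu=\gamma_0$ and $VV^T\ge0$. Our task is therefore to construct a well conditioned $Y$ for any matrix $V$ whose rows have nonnegative inner products.

## 3 Two analytic tools

In this section $g$ is a standard normal variable. The first lemma gives two ways of compensating for the derivative of a nonnegative polynomial.

**Lemma 2** *Let $d=2q\ge2$, let $s_j=\sin^2(j\pi/d)$ for $1\le j\le q$, and let $0\le\delta\le1/(3d^2)$. Then $\sum_j1/s_j\le d^2/2$, and every polynomial $f\ge0$ on $\mathbb R$ of degree at most $d$ satisfies*
$$f(0)+\delta f'(0)+8\delta^2d^2\sum_{j=1}^q\frac{f(s_j)}{s_j}\ge0,\tag{4}$$
$$\mathbb E\big[(2\sqrt d+g)f(g)\big]\ge0.\tag{5}$$

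**Proof:** The first claim follows from $s_j\ge(j/q)^2$. For the others we may assume $f=p^2$ with $\deg p\le q$.

If $\deg e<q$, then $e(\sin^2(\theta/2))$ is a trigonometric polynomial of degree less than $q$. Its alternating sum over the points $\theta=j\pi/q$, $0\le j<2q$, vanishes. Hence $|e(0)|\le2\sum_{j=1}^q|e(s_j)|$. Taking $e(s)=(p(s)-p(0))/s$ and applying Cauchy–Schwarz, we get
$$p'(0)^2\le4d^2\sum_j\frac{p(s_j)^2}{s_j}+2d^4p(0)^2.$$
Since $f(0)+\delta f'(0)\ge\frac12p(0)^2-2\delta^2p'(0)^2$ and $4\delta^2d^4\le\frac12$, inequality (4) follows.

Expansion in Hermite polynomials gives $\mathbb Ep'(g)^2\le q\,\mathbb Ep(g)^2$. Thus $|\mathbb E\,gp(g)^2|=2|\mathbb E\,p(g)p'(g)|\le2\sqrt q\,\mathbb Ep(g)^2$, which proves (5). $\square$

The second lemma confines a Gaussian vector to an intersection of slabs, with no logarithmic loss. It combines the Cramér–Rao inequality with the classical squared cosine density (see [3]).

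**Lemma 3** *Given $a_1,\dots,a_m\in\mathbb R^k$, there is a symmetric random vector $\zeta$ with $|\langle a_i,\zeta\rangle|\le1$ for all $i$, and*
$$\Big(I+\pi^2\sum_ia_ia_i^T\Big)^{-1}\preceq\mathbb E\zeta\zeta^T\preceq I.$$
*Moreover $\operatorname{Var}|\zeta|^2\le4k$, and $\mathbb E\psi(|\langle u,\zeta\rangle|)\le\mathbb E\psi(|g|)$ for every unit vector $u$ and every increasing $\psi\ge0$.*

**Proof:** We may assume that all $a_i\ne0$. On the intersection of the open slabs, give $\zeta$ the density proportional to
$$e^{-W(x)}=e^{-|x|^2/2}\prod_i\cos^2\big(\tfrac\pi2\langle a_i,x\rangle\big).$$
Marginals of log-concave functions are log-concave [5]. So the density of $\langle u,\zeta\rangle$ at $s$ is the normal density times a nonincreasing function of $|s|$. This gives the comparison with $g$, and hence the upper bound on the covariance.

Likewise, the density of $\langle a_i,\zeta\rangle$ on $(-1,1)$ is $\cos^2(\pi s/2)$ times a nonincreasing function of $|s|$. Therefore $\mathbb E\cos^{-2}(\frac\pi2\langle a_i,\zeta\rangle)\le2$, and
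$$\mathbb E\nabla^2W\preceq I+\pi^2\sum_ia_ia_i^T.$$
The density and its gradient vanish on the boundary. Integration by parts gives $\mathbb E[\nabla W\zeta^T]=I$ and $\mathbb E[\nabla W\nabla W^T]=\mathbb E\nabla^2W$. A Schur complement in the second moment matrix of $(\zeta,\nabla W)$ now yields the lower bound. Finally, $\nabla^2W\succeq I$, so the Brascamp–Lieb variance inequality [5] gives $\operatorname{Var}|\zeta|^2\le4\mathbb E|\zeta|^2\le4k$. $\square$

## 4 Main Results

Let $V\in\mathbb R^{m\times k}$ satisfy $VV^T\ge0$. If $V=0$ we can take $Y=I$ in Lemma 1, so assume $V\ne0$. Write the nonzero rows as $\rho_iv_i^T$, with $\rho_i>0$ and $|v_i|=1$. Zero rows play no role, and the index $i$ will range over the nonzero ones.

We begin with the construction of dual solutions. The rows are split into two groups. Those outside a set $S$ have a margin at some feasible point, and those in $S$ are well spread.

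**Proposition 1** *Let $r\ge2$ be even, $d=r+2$, $\Lambda\ge1$, and $\varepsilon=1/(3d^3\sqrt\Lambda)$. Suppose that a vector $b^0$ and an index set $S$ satisfy*
$$|b^0|\le1,\qquad Vb^0\ge0,\qquad\langle v_i,b^0\rangle\ge2d\sqrt\varepsilon\quad(i\notin S),\qquad\sum_{i\in S}v_iv_i^T\preceq\Lambda I.$$
*Then there is a matrix $Y$ with $10^{-4}\varepsilon I\preceq Y\preceq I$ and $\langle C,VYV^T\rangle\ge0$ for all $C\in\mathcal K_r$.*

**Proof:** Let $h$ be the unit vector in the direction of $\sum_i\rho_iv_i$. Put $b=h+b^0$ and $b_i=\langle v_i,b\rangle$. Then
$$|b|\le2,\qquad\langle h,b\rangle\ge1,\qquad b_i\ge\langle v_i,h\rangle>0.$$
For each pair $\alpha=(i,j)$ with $i\in S$ and $1\le j\le d/2$, define a jump and an intensity by
$$w_\alpha=\frac{s_j}{d\,b_i}\,v_i,\qquad\nu_\alpha=\frac{8\varepsilon^2d^5b_i^2}{s_j^2}.$$
Let $\mathbf g$ be a standard Gaussian vector and let $N_\alpha$ be Poisson with mean $\nu_\alpha$, all independent. Set
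$$\xi=b+\sqrt\varepsilon\,\mathbf g+\sum_\alpha N_\alpha w_\alpha,\qquad\omega=\langle h,\xi\rangle,\qquad Y=\frac{\mathbb E[\omega^r\xi\xi^T]}{81\,\mathbb E\,\omega^r}.$$
We have $\mathbb Ee^{\langle\theta,\xi\rangle}=e^{\Psi(\theta)}$, where
$$\Psi(\theta)=\langle b,\theta\rangle+\tfrac\varepsilon2|\theta|^2+\sum_\alpha\nu_\alpha\big(e^{\langle w_\alpha,\theta\rangle}-1\big).$$

*Step 1: positivity.* Let $\mathcal F$ be the cone of nonnegative polynomials on $\mathbb R^k$ of degree at most $d$. We claim that
$$\mathbb E\Big[F(\xi)\prod_{i\in U}\langle v_i,\xi\rangle\Big]\ge0\qquad\text{for }F\in\mathcal F,\ |U|\le d.\tag{6}$$
The coordinate sum of $V\xi$ is a positive multiple of $\omega$. Substituting $z=V\xi$ in (1), the claim therefore gives $\langle C,VYV^T\rangle\ge0$ for $C\in\mathcal K_r$.

Write $\partial_i$ for the derivative along $v_i$, and $(\tau_wF)(x)=F(x+w)$. For a nonempty index set $B$, define
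$$D_B=\sum_\alpha\nu_\alpha\prod_{i\in B}\langle v_i,w_\alpha\rangle\,\tau_{w_\alpha}+\begin{cases}b_i+\varepsilon\partial_i,&B=\{i\},\\ \varepsilon\langle v_i,v_l\rangle,&B=\{i,l\},\\ 0,&|B|\ge3.\end{cases}$$
These operators commute, and $D_B$ multiplies the function $e^{\langle\theta,\cdot\rangle}$ by $(\prod_{i\in B}\partial_i)\Psi(\theta)$. Consequently,
$$\mathbb E\Big[F(\xi)\prod_{i\in U}\langle v_i,\xi\rangle\Big]=\sum_{\Pi}\mathbb E\Big[\Big(\prod_{B\in\Pi}D_B\,F\Big)(\xi)\Big],\tag{7}$$
where $\Pi$ ranges over the partitions of $U$. Indeed, for $F=e^{\langle\theta,\cdot\rangle}$ this is the chain rule for $e^\Psi$, and differentiation at $\theta=0$ gives it for polynomials. Formula (7) is an iterated form of the usual Gaussian and Poisson integration by parts.

We examine three types of blocks, using that $\langle v_i,w_\alpha\rangle\ge0$ for all $i$ and $\alpha$.

- If $|B|\ge2$, then $D_B$ is a nonnegative combination of translations, so it preserves $\mathcal F$.

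- Let $B=\{i\}$ with $i\in S$. Fix $x$ and $F\in\mathcal F$, and put $f(s)=F(x+sv_i/(db_i))$ and $\delta=\varepsilon d\le1/(3d^2)$. Keeping only the jumps $\alpha=(i,j)$, we obtain
$$(D_BF)(x)\ge b_i\Big(f(0)+\delta f'(0)+8\delta^2d^2\sum_j\frac{f(s_j)}{s_j}\Big).$$
By (4), $D_B$ preserves $\mathcal F$.

- Let $B=\{i\}$ with $i\notin S$. Put $(G_iF)(x)=\mathbb EF(x+\sqrt{\varepsilon/d}\,gv_i)$. Then
$$(D_BG_iF)(x)=\mathbb E\big[(b_i+\sqrt{\varepsilon d}\,g)\,F(x+\sqrt{\varepsilon/d}\,gv_i)\big].$$
Since $b_i\ge2\sqrt d\sqrt{\varepsilon d}$, inequality (5) shows that $D_BG_i$ preserves $\mathcal F$.

Fix $\Pi$, and let $U'$ be the set of indices in blocks of the third type. As $|U'|\le d$, we have $(\varepsilon/d)\sum_{i\in U'}v_iv_i^T\preceq\varepsilon I$. Let $\xi'$ be defined like $\xi$, with this matrix subtracted from the covariance of the Gaussian part. The term of $\Pi$ in (7) is then the expectation at $\xi'$ of
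$$\prod_{B\in\Pi}D_B\prod_{i\in U'}G_i\,F.$$
All the operators commute, so this polynomial is in $\mathcal F$. This proves (6).

*Step 2: the upper bound on $Y$.* Let $H=\sum_{i\in S}v_iv_i^T$. From the definitions and $\varepsilon^2d^6\Lambda=1/9$,
$$\Big|\sum_\alpha\nu_\alpha w_\alpha\Big|=8\varepsilon^2d^4\Big(\sum_j\frac1{s_j}\Big)|Hb|\le\frac89,\qquad\sum_\alpha\nu_\alpha w_\alpha w_\alpha^T=4\varepsilon^2d^4H\preceq\frac4{9d^2}I.$$
Thus $|\mathbb E\xi|\le3$ and $\operatorname{Cov}\xi\preceq I/d$. Also $0\le\langle h,w_\alpha\rangle\le1/d$. For a unit vector $u$, these facts and Cauchy–Schwarz give
$$|\partial_h^j\partial_u\Psi(0)|\le3d^{-j},\qquad|\partial_h^j\partial_u^2\Psi(0)|\le d^{-j}\qquad(j\ge0).$$

The cumulants of $\omega$ are nonnegative and the first is at least $1$. Hence the moments $M_j=\mathbb E\omega^j$ satisfy $1=M_0\le M_1\le M_2\le\cdots$. By Leibniz's rule,
$$\begin{aligned}\mathbb E[\omega^r\langle u,\xi\rangle^2]&=\partial_h^r\Big[\big(\partial_u^2\Psi+(\partial_u\Psi)^2\big)e^\Psi\Big](0)\\&\le\sum_{j=0}^r\binom rj\frac{1+9\cdot2^j}{d^j}M_{r-j}\le(e+9e^2)M_r\le81M_r.\end{aligned}$$
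Therefore $Y\preceq I$.

*Step 3: the lower bound on $Y$.* Since $r$ is even, $\|u\|=9(u^TYu)^{1/2}$ is a seminorm. It satisfies $\|u\|\le9|u|$ and $\|h\|^2=M_{r+2}/M_r\ge1$.

Write $u=ah+u'$ with $u'\perp h$. The component of $\mathbf g$ orthogonal to $h$ is centered, and is independent of $\omega$ and of the rest of $\xi$. Thus $\|u\|^2\ge\varepsilon|u'|^2$. It follows that
$$|a|\le\|ah\|\le\|u\|+9|u'|\le10\|u\|/\sqrt\varepsilon.$$
Hence $|u|^2\le101\|u\|^2/\varepsilon$, and $Y\succeq10^{-4}\varepsilon I$. $\square$

It remains to find a good splitting of the rows. This is where the exponent $1/3$ appears.

**Theorem 1** *For every instance of (2) with $Q\succeq0$ and every $r\ge1$,*
$$\gamma_r\le t_r\,\gamma_0,\qquad\text{where }t_r=3\cdot10^4\,(r+3)^3\,m^{1/3}.$$

**Proof:** The cones $\mathcal K_r$ are nested, so we may round $r$ up to an even number. Take $V$ from an optimal solution of (3). Let $\Lambda=m^{2/3}$, let $d$ and $\varepsilon$ be as in Proposition 1, and put $\eta=2d\sqrt\varepsilon$. Choose $\beta$ to solve the soft-margin problem
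$$\max\Big\{\eta\sum_i\beta_i-\tfrac12\Big|\sum_i\beta_iv_i\Big|^2:\ 0\le\beta_i\le\frac1{\eta m}\Big\}.$$
Set $b^0=\sum_i\beta_iv_i$ and $S=\{i:\beta_i=1/(\eta m)\}$. Clearly $Vb^0\ge0$.

By optimality, $\langle v_i,b^0\rangle\ge\eta$ for $i\notin S$, and $\langle v_i,b^0\rangle\le\eta$ whenever $\beta_i>0$. Hence $|b^0|^2=\sum_i\beta_i\langle v_i,b^0\rangle\le1$. For $i\in S$,
$$\sum_{l\in S}\langle v_i,v_l\rangle\le\eta m\langle v_i,b^0\rangle\le\eta^2m=\frac4{3d}m^{2/3}\le\Lambda.$$
The Gram matrix of $(v_i)_{i\in S}$ is entrywise nonnegative, so its largest eigenvalue is at most $\Lambda$. Proposition 1 and Lemma 1(a) now give the result. $\square$

The proof uses only that the polynomials $\sigma_U$ in (1) are globally nonnegative. The bound therefore persists if they are allowed to be arbitrary nonnegative polynomials of the same degrees. It also holds for every positive scaling of the rows of $A$.

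We next compare level zero with the true minimum.

**Theorem 2** *For every instance of (2) with $Q\succeq0$, we have $f^*\le3\pi\sqrt m\,\gamma_0$.*

**Proof:** Take $V$ from an optimal solution of (3), and delete its zero rows. The function $\frac12|\sum_i\beta_iv_i|^2-\frac1m\sum_i\log\beta_i$ attains its minimum over $\beta>0$, because $|\sum_i\beta_iv_i|^2\ge\sum_i\beta_i^2$. At the minimum put $b=\sum_i\beta_iv_i$ and $b_i=\langle v_i,b\rangle$. Then $\beta_ib_i=1/m$, which is the Sinkhorn scaling, and $|b|=1$. Let
$$T=\sum_i\frac{\beta_i}{b_i}v_iv_i^T=\frac1m\sum_i\frac{v_iv_i^T}{b_i^2}.$$
The nonzero eigenvalues of $T$ are those of the nonnegative matrix $(\beta_i\langle v_i,v_l\rangle/b_i)_{il}$. That matrix fixes the positive vector $\beta$, so $T\preceq I$.

Apply Lemma 3 with $a_i=v_i/b_i$, and set
$$Y=\tfrac13\big(T+\mathbb E(b+\zeta)(b+\zeta)^T\big).$$
Both $v_i$ and $b+\zeta$ lie in the cone $\{\xi:V\xi\ge0\}$. Moreover $Y\preceq I$, and
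$$3Y\succeq T+(I+\pi^2mT)^{-1}\succeq\frac1{\pi\sqrt m}I.$$
The last step uses $s+(1+Ns)^{-1}\ge2N^{-1/2}-N^{-1}\ge N^{-1/2}$ for $s\ge0$ and $N\ge1$. Lemma 1(b) completes the proof. $\square$

Both results can be stated directly in terms of the tests.

**Corollary 1** *Let $P_1,P_2$ be positive semidefinite of order $m$. If $P_1-P_2\in\mathcal K_r$ with $r\ge1$, then $t_rP_1-P_2\in\mathcal K_0$. If $P_1-P_2$ is copositive, then $3\pi\sqrt m\,P_1-P_2\in\mathcal K_0$.*

**Proof:** Let $X=VV^T$ be in the dual of $\mathcal K_0$, and let $t$ be the relevant factor. The two constructions above use only $VV^T\ge0$. They give $X'=VYV^T$ with $X/t\preceq X'\preceq X$ and $\langle P_1-P_2,X'\rangle\ge0$. Hence $\langle tP_1-P_2,X\rangle\ge t\langle P_1-P_2,X'\rangle\ge0$. $\square$

At level one there is a companion result, with entrywise nonnegativity in place of semidefiniteness. Let $J$ be the all-ones matrix. The numbers $p_r=\sup\{p:N-pJ\in\mathcal K_r\}$ are the usual lower bounds for $z^TNz$ on the standard simplex [4]. The proof adapts the third-moment argument for triangle-free graphs (see [2]).

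**Theorem 3** *If $N$ is a symmetric, entrywise nonnegative $m\times m$ matrix with positive diagonal, then $p_1\le m^{1/3}p_0$.*

**Proof:** By duality, $p_0$ is the minimum of $\langle N,X\rangle$ over $X\succeq0$, $X\ge0$, $\langle J,X\rangle=1$. In particular $p_0>0$. Let $X$ be optimal, with row sums $x_i$, and restrict all sums below to indices with $x_i>0$. Stationarity under positive diagonal scalings of $X$ gives
$$\sum_jN_{ij}X_{ij}=p_0x_i.\tag{8}$$
The matrix $T_{ij}=X_{ij}/\sqrt{x_ix_j}$ is positive semidefinite and has the eigenvalue $1$.

The linear functional $z_iz_jz_l\mapsto T_{ij}T_{jl}T_{il}$ on cubic forms is nonnegative on monomials, and on products of a variable with a square. By (1), it is nonnegative on $(\sum_lz_l)\,z^T(N-pJ)z$ for every $p<p_1$. With $L_{ij}=(T^2)_{ij}/\sqrt{x_ix_j}$, this yields
$$p_1\operatorname{tr}T^3\le\sum_{i,j}N_{ij}X_{ij}L_{ij}\le\sum_{i,j}N_{ij}X_{ij}\frac{L_{ii}+L_{jj}}2=p_0\operatorname{tr}T^2.$$
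Here we used $L\succeq0$ and (8). Since $(\operatorname{tr}T^2)^2\le\operatorname{tr}T\operatorname{tr}T^3$ and $\operatorname{tr}T^3\ge1$, we get $p_1^2\le p_0^2\operatorname{tr}T$. Finally $p_1\le N_{ii}$, so (8) gives $T_{ii}\le p_0/p_1$. Thus $p_1^3\le mp_0^3$. $\square$

## 5 Examples

We first show that level one attains the order of Theorem 1. We use the following construction of Alon [1]. For each $k>1$ not divisible by $3$, there is a set $\Gamma\subset\mathbb F_2^{3k}\setminus\{0\}$ of size $\Delta=2^{k-1}(2^{k-1}-1)$ whose Cayley graph is triangle-free and has least eigenvalue $-\lambda$, with $\lambda=O(2^k)$.

Put $m=2^{3k}$ and $\chi_s(u)=(-1)^{s\cdot u}$. Then $\sum_{s\in\Gamma}\chi_s(u)\ge-\lambda$ for every $u$, and $\Delta/\lambda=\Omega(m^{1/3})$. Consider the instance of (2) in the variables $x_0$ and $(x_s)_{s\in\Gamma}$ given by
$$x^TQx=x_0^2,\qquad(Ax)_u=x_0+\sum_{s\in\Gamma}x_s\chi_s(u),\quad u\in\mathbb F_2^{3k}.\tag{9}$$

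**Theorem 4** *For the instance (9), $\gamma_1=f^*=\frac12$ and $\gamma_0\le(1+\Delta/\lambda)^{-1}=O(m^{-1/3})$.*

**Proof:** For $Z=\operatorname{diag}(1,\lambda^{-1},\dots,\lambda^{-1})$ we have
$$(AZA^T)_{uu'}=1+\lambda^{-1}\sum_{s\in\Gamma}\chi_s(u+u')\ge0.$$
Normalizing the trace in (3) gives the bound on $\gamma_0$. The vector with $x_0=x_s=1$ for one $s\in\Gamma$, and zeros elsewhere, lies in the cone. So $f^*\le\frac12$.

Let a bar denote the average over $u$. Decompose $z\in\mathbb R^m$ orthogonally as $z=\bar z\mathbf 1+y+w$, where $y$ is the projection of $z$ on the span of $\{\chi_s:s\in\Gamma\}$. No three elements of $\Gamma$ sum to zero, so $\overline{y^3}=0$. Put $\kappa=\lambda+m/4$, and define $C$ by
$$z^TCz=\bar z^2-\overline{y^2}+(\kappa+1)\overline{w^2}.$$
Then we have the decomposition
$$\Big(\sum_uz_u\Big)z^TCz=\sum_uz_u\Big(\bar z-y_u+\frac{w_u}2\Big)^2+\sum_u\Big(\kappa\bar z+y_u-\frac{z_u}4\Big)w_u^2.\tag{10}$$
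To verify it, expand the first square and use
$$\overline{z(\bar z-y)^2}=\bar z^3-\bar z\,\overline{y^2}+\overline{wy^2},\qquad\overline{zw(\bar z-y)}=\bar z\,\overline{w^2}-\overline{wy^2}-\overline{w^2y}.$$
The linear forms $\lambda\bar z+y_u$ and $m\bar z-z_u$ have nonnegative coefficients. Hence (10) shows that $C\in\mathcal K_1$.

For $z=Ax$ we have $w=0$ and $z^TCz=2x_0^2-|x|^2$. Thus $Q-A^T(C/2)A=\frac12I$, and $\gamma_1\ge\frac12$. $\square$

Consecutive admissible values of $m$ differ by a factor of at most $64$. Theorems 1 and 4 therefore give the first line of the table in the introduction.

The same graphs show that Theorem 3 is sharp up to a constant. Let $E$ be the adjacency matrix, $N=J-E$, and $M=2N-J$. The matrix $M$ has entries $\pm1$. Triangle-freeness implies that $(\sum_iz_i)\,z^TMz-\sum_iz_i(Mz)_i^2$ has nonnegative coefficients, as in [12, 6]. So $p_1\ge\frac12$. On the other hand, the dual solution proportional to $I+E/\lambda$ gives $p_0\le(1+\Delta/\lambda)^{-1}$.

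Our last example shows that Theorem 2 is sharp, and that the hierarchy can need polynomially many levels to come within a constant factor of $f^*$.

**Theorem 5** *There are absolute constants $c,c'>0$ such that, for all sufficiently large $m$, some instance of (2) with $m$ inequalities and $Q\succeq0$ of rank one satisfies*
$$f^*\ge c,\qquad\gamma_0\le c'm^{-1/2},\qquad\gamma_r\le c'r^3m^{-1/4}\quad\text{for all }r\ge1.$$

**Proof:** Let $k=\lfloor\delta m\rfloor$, where $\delta>0$ is a small absolute constant. Draw $g_1,\dots,g_m\in\mathbb R^k$ successively, taking $g_i$ from Lemma 3 applied to the vectors $g_j/\sqrt m$, $j<i$. Then $|\langle g_i,g_j\rangle|\le\sqrt m$ for $i\ne j$. Let $G$ have rows $g_i^T$, and put $c_0=1/(1+32\pi^2)$. We claim that the following hold with probability tending to one:

1. $G^TG\preceq32mI$.
2. For an absolute $c_1>0$, every unit vector $u$ has $\langle g_i,u\rangle\le-c_1$ for some $i$.
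3. At most $\sqrt m$ rows have $|g_i|^2<c_0k/2$.

For a fixed unit $u$, the conditional expectation of $\exp(\langle g_i,u\rangle^2/4)$ given the past is at most $\sqrt2$. Hence $\Pr(|Gu|^2>8m)\le e^{-m}$. A union bound over a $\frac12$-net of the sphere, of size at most $5^k$, proves property 1.

Call step $i$ *good* if $\sum_{j<i}g_jg_j^T\preceq32mI$. Under property 1 all steps are good. At a good step, the conditional covariance of $g_i$ is at least $c_0I$. The variable $\langle g_i,u\rangle$ is then conditionally symmetric, with variance at least $c_0$ and fourth moment at most $3$. By the Paley–Zygmund inequality, it is at most $-\sqrt{c_0/2}$ with conditional probability at least $p=c_0^2/24$.

By Chernoff's bound, the probability that all steps are good and this happens fewer than $pm/2$ times is at most $e^{-pm/8}$. Put $c_1=\sqrt{pc_0}/4$, and take a $(c_1/\sqrt{32})$-net of the sphere, of size $e^{O(k)}$. For small $\delta$, a union bound shows that the negative part of $Gu$ has norm at least $2c_1\sqrt m$ at every net point. By property 1, it has norm at least $c_1\sqrt m$ for every unit $u$. This proves property 2.

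At a good step, Chebyshev's inequality and $\operatorname{Var}|g_i|^2\le4k$ bound the conditional probability of $|g_i|^2<c_0k/2$ by $16/(c_0^2k)$. The expected number of such good steps is $O(1)$, and property 3 follows from Markov's inequality.

Fix an outcome with these three properties. For $x=(x_0,x')\in\mathbb R^{1+k}$, let
$$x^TQx=x_0^2,\qquad(Ax)_i=x_0+\langle g_i,x'\rangle.$$
By property 2, $Ax\ge0$ implies $x_0\ge c_1|x'|$. Hence $f^*\ge c_1^2/(1+c_1^2)$.

Let $R=\operatorname{diag}(1,m^{-1/4}I_k)$ and $V=AR$. The entries of $VV^T$ are $1+\langle g_i,g_j\rangle/\sqrt m\ge0$. The number $\mu$ of Lemma 1 equals $(1+k/\sqrt m)^{-1}$. By (3), $\gamma_0\le\mu=O(m^{-1/2})$.

The squared row lengths are $\rho_i^2=1+|g_i|^2/\sqrt m$, so property 3 gives $\sum_i\rho_i^{-2}=O(\sqrt m)$. For a unit vector $u=(u_0,u')$,
$$\sum_i\langle v_i,u\rangle^2\le2u_0^2\sum_i\rho_i^{-2}+\frac{2|Gu'|^2}{\sqrt m}=O(\sqrt m).$$
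Thus Proposition 1 applies with $b^0=0$, with $S$ containing all rows, and with $\Lambda=O(\sqrt m)$. Rounding $r$ up to an even number, Lemma 1(a) gives $\gamma_r=O(r^3m^{1/4}\mu)=O(r^3m^{-1/4})$. $\square$

## 6 Conclusions

For problem (2) with $Q\succeq0$, every fixed level $r\ge1$ has a worst-case gain of order exactly $m^{1/3}$ over the standard condition. Closing the gap to the true minimum can require a gain of order $m^{1/2}$. On the instances of Theorem 5, even a constant-factor bound requires level $\Omega(m^{1/12})$.

These are worst-case statements, and they do not say that level one is as good as level $r$ on each instance. We have not optimized the factor $r^3$. For fixed $r\ge1$, the worst value of $f^*/\gamma_r$ lies between the orders $m^{1/4}$ and $m^{1/2}$, and its exponent remains open. For the simplex problem of Theorem 3, our argument covers only the first level.

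## References

[1] N. Alon. Explicit Ramsey graphs and orthonormal labelings. *Electronic Journal of Combinatorics*, 1:R12, 1994.

[2] N. Alon and N. Kahale. Approximating the independence number via the ϑ-function. *Mathematical Programming*, 80:253–264, 1998.

[3] P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics*, 9:1301–1309, 1981.

[4] I. M. Bomze and E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *Journal of Global Optimization*, 24:163–185, 2002.

[5] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.

[6] E. de Klerk and D. V. Pasechnik. Approximation of the stability number of a graph via copositive programming. *SIAM Journal on Optimization*, 12:875–892, 2002.

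[7] P. J. C. Dickinson, M. Dür, L. Gijben, and R. Hildebrand. Scaling relationship between the copositive cone and Parrilo's first level approximation. *Optimization Letters*, 7:1669–1679, 2013.

[8] D. Kunisky. Positivity-preserving extensions of sum-of-squares pseudomoments. arXiv:2009.07269, 2020.

[9] M. Laurent and L. F. Vargas. Exactness of Parrilo's conic approximations for copositive matrices and associated low order bounds for the stability number of a graph. arXiv:2109.12876, 2021.

[10] S. Mohanty, P. Raghavendra, and J. Xu. Lifting sum-of-squares lower bounds: degree-2 to degree-4. In *Proceedings of the 52nd ACM Symposium on Theory of Computing*, 2020.

[11] A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming*, 86:463–473, 1999.

[12] P. A. Parrilo. Semidefinite programming based tests for matrix copositivity. In *Proceedings of the 39th IEEE Conference on Decision and Control*, 2000.

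[13] A. J. Quist, E. de Klerk, C. Roos, and T. Terlaky. Copositive relaxation for general quadratic programming. *Optimization Methods and Software*, 9:185–208, 1998.

[14] M. Schweighofer and L. F. Vargas. Sum-of-squares certificates for copositivity via test states. arXiv:2310.12853, 2023.

[15] J. Shen and H. Zhong. Explicit separators for consecutive levels of Parrilo's sum-of-squares hierarchy over the copositive cone. arXiv:2608.27743, 2026.

[16] M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. In *Proceedings of the 41st ACM Symposium on Theory of Computing*, 2009.

[17] L. F. Zuluaga, J. Vera, and J. Peña. LMI approximations for cones of positive semidefinite forms. *SIAM Journal on Optimization*, 16:1076–1091, 2006.
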